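# Chebyshev Recursion and Multi-Distribution Property Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the estimation of additive Lipschitz properties of $d$ unknown discrete distributions. The main theorem of Hao and Li (2020) provides a near-linear-time estimator that, from $n$ observations per distribution, matches the empirical estimator run on samples larger by a factor of order $\sqrt{\log n}$. Its proof uses Bessel functions, Poisson sampling, a threshold between small and large probabilities, and two inductions on $d$.

We give a short proof through a different explicit estimator. It needs none of these tools, and its only outside ingredient beyond elementary analysis is McDiarmid's inequality. We obtain the same error bound, constant included, over the whole original parameter range. The proof also raises the amplification factor to order $\log n$ and lowers the failure probability from $\tilde{\mathcal O}(n^{-1/6})$ to $2\exp(-n^{1/10})$.

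**Keywords:** Property Estimation; Data Amplification; Positive Kernels

## 1. Introduction

The empirical estimator evaluates a property at the observed frequencies. For Lipschitz properties it is well concentrated, but over a large alphabet it can be badly biased. Hao et al. (2018) proposed to measure an improvement by *amplification*: how much more data would the empirical estimator need in order to do equally well? Hao and Li (2020) proved that amplification is possible for properties of any number of distributions, and deduced sample complexities sub-linear in the alphabet size.

This paper derives their theorem from two observations. First, the amount by which extra data shifts the mean of the empirical estimator is, after rescaling, a Lipschitz function of $d$ angles per symbol. Second, the cosines of multiples of these angles have unbiased estimators given by a three-term recursion. A classical positive kernel joins the two facts. Because it is positive, passing from one distribution to $d$ amounts to taking a product measure.

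**Paper outline** Section 2 fixes notation and recalls two examples. Section 3 states the results, and Section 4 constructs the estimator. Section 5 compares the argument with earlier ones and identifies the borrowed ideas. The appendices contain the complete proofs.

## 2. Two Examples of Multi-Distribution Properties

**Notation** Write $[k]:=\{1,\ldots,k\}$, and let $\Delta_k$ be the set of distributions on $[k]$. For a tuple $p=(p_1,\ldots,p_d)\in\Delta_k^d$ and a symbol $j$, put $p(j):=(p_1(j),\ldots,p_d(j))$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\iota:=\sqrt{-1}$. Both examples come from Hao and Li (2020) and meet the assumptions of Section 3.

**Intersection kernel** The sum $\sum_j\min_i p_i(j)$ is the mass shared by all $d$ distributions. For $d=2$, it determines their $\ell_1$ distance.

**Common support coverage** Draw $t$ observations from each distribution. The expected number of symbols seen in every sample, divided by $t$, is $t^{-1}\sum_j\prod_i(1-(1-p_i(j))^t)$.

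## 3. Main Results

**Definitions** An *additive property* has the form $f(p)=\sum_{j\in[k]}f_j(p(j))$ for known functions $f_j:[0,1]^d\to\mathbb R$. We write $X^n\sim p$ for $d$ independent samples, the $i$-th consisting of exactly $n$ independent draws from $p_i$. The *empirical estimator* is $\hat f^E(X^n):=f(\hat p)$, where $\hat p$ is the tuple of empirical distributions.

For an integer $m=an\ge n$ and $Y^m\sim p$, our target is $\mathbb E[\hat f^E(Y^m)]$. Running times count comparisons, arithmetic operations, and evaluations of elementary functions and of the $f_j$.

**Assumptions** We keep the two assumptions of Hao and Li (2020).

1. **[Lipschitzness]** Each $f_j$ is 1-Lipschitz in each coordinate.
2. **[Regularity]** Each $f_j$ vanishes whenever one of its coordinates does.

**Theorem and corollaries** Below, $\hat f$ is the estimator of Section 4.

**Theorem 1** *Let $a,\tau\ge1$ satisfy $90\,a\tau d\le\log n$. Then for every $p\in\Delta_k^d$,*

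$$\Pr_{X^n\sim p}\left(\left|\hat f(X^n)-\mathop{\mathbb E}_{Y^m\sim p}\big[\hat f^E(Y^m)\big]\right|\ge\frac{4d}{\sqrt\tau}\right)\le2\exp\big(-n^{1/10}\big).$$

*The bound persists if $\hat f$ is evaluated with additive error at most $1/n$, and such an evaluation takes time $n(\log n)^{\mathcal O(d)}$.*

This contains the main theorem of Hao and Li.

**Corollary 1 (Hao and Li, 2020, Theorem 1)** *If $a\ge2.5$, $\tau\ge1$, and $\frac{2\log d}{\tau}\le6a\le\sqrt{\frac{\log n}{\tau d}}$, then the probability in Theorem 1 is $\tilde{\mathcal O}(n^{-1/6})$ for every $p\in\Delta_k^d$.*

Indeed, these conditions give $\log n\ge36a^2\tau d\ge90a\tau d$. The condition involving $\log d$ is not needed. The wider range of $a$ also improves the sample complexity, for fixed $d$ and $\varepsilon$, from order $k/\sqrt{\log k}$ to order $k/\log k$.

**Corollary 2** *There is an absolute constant $C$ with the following property. For $\varepsilon\in(0,1]$, $k$ sufficiently large in terms of $d$ and $\varepsilon$, and $n\ge Ckd^5/(\varepsilon^4\log k)$, a suitable choice of $m$ gives, for every $p\in\Delta_k^d$,*

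$$\Pr_{X^n\sim p}\left(|\hat f(X^n)-f(p)|\ge\varepsilon\right)\le2\exp\big(-n^{1/10}\big).$$

Order $k/\log k$ is necessary already for the $\ell_1$ distance (Valiant and Valiant, 2011; Jiao et al., 2018). We do not claim optimal dependence on $d$ or $\varepsilon$.

**Scope** We treat the theorem of Hao and Li as their abstract does: it asserts that a near-linear-time algorithm attains the guarantee. We do not re-analyze their particular estimator, nor their separate result on independence testing.

## 4. Our Technique and Estimator

We add to the empirical estimator a correction whose mean is close to $\mathbb E[\hat f^E(Y^m)]-\mathbb E[\hat f^E(X^n)]$. Set

$$q:=\left\lfloor\frac{\log n}{4d}\right\rfloor,\qquad b:=\left\lfloor\frac n{qd}\right\rfloor,$$

and mark out $q$ disjoint *blocks* of $b$ observations in each of the $d$ samples.

**The function to estimate** For $x\in[0,1]^d$, let $\hat x^{(t)}$ have independent coordinates distributed as $\mathrm{bin}(t,x_i)/t$. Define

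$$\beta_j(x):=\mathbb E f_j(\hat x^{(m)})-\mathbb E f_j(\hat x^{(n)}),\qquad w(x):=\prod_{i=1}^d(1-x_i)^b,\qquad h_j(x):=\frac{w(x)\beta_j(x)}{x_1}.$$

The ideal correction is $\sum_j\beta_j(p(j))$. By regularity, the polynomial $\beta_j$ vanishes at $x_1=0$, so $h_j$ is also a polynomial.

The factor $w$ damps frequent symbols, which need little correction. We divide by $x_1$ so that a uniform error in $h_j$ costs symbol $j$ an amount proportional to $p_1(j)$. The total cost is then independent of $k$.

**Angles** The relations

$$\cos^2(\theta_i/2)=(1-x_i)^b,\qquad i\in[d],\tag{1}$$

define a homeomorphism between $x\in[0,1]^d$ and $\theta\in[0,\pi]^d$. We call $\theta_i$ the *angle* of $x_i$, and write $H_j(\theta):=h_j(x)$.

**Weights** Fix a sample $i$ and a symbol $j$. For $1\le r<q$, let $I_r:=-1$ if block $r$ of sample $i$ contains $j$, and $I_r:=1$ otherwise. Run the Chebyshev recursion with a fresh sign at each step:

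$$C_0:=1,\qquad C_1:=I_1,\qquad C_r:=2I_rC_{r-1}-C_{r-2}\quad(2\le r<q).$$

Let $\Phi$ be the set of the $q$ multiples of $2\pi/q$ in $(-\pi,\pi]$. With $c_r:=\sqrt{2/q}\,\sin(\pi r/q)$, define

$$W_{i,j}(\phi):=\frac1q\sum_{r,s\in[q]}c_rc_s\cos\big((r-s)\phi\big)\,C_{|r-s|},\qquad\phi\in\Phi.$$

**The estimator** Let $S$ be the set of symbols in block $q$ of the first sample. Our estimator is

$$\hat f(X^n):=\hat f^E(X^n)+\sum_{j\in[k]}D_j,\qquad D_j:=\frac{\mathbb 1_{j\in S}}{b}\sum_{\phi\in\Phi^d}H_j(|\phi_1|,\ldots,|\phi_d|)\prod_{i=1}^dW_{i,j}(\phi_i).$$

Although the weights are signed, their expectations form a probability distribution that locates each angle to within $\mathcal O(1/q)$. This controls the bias. For the deviation, it is enough that every $D_j$ is small.

## 5. Prior Results and Comparison of Techniques

**Bessel smoothing** The closest work is Hao and Li (2020), whose proof is the only earlier one we know for general $d$. It applies a variant of the univariate estimator of Hao et al. (2018) to one coordinate after another. The table shows what replaces each part of that proof.

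| Step in Hao and Li (2020) | Replacement |
|---|---|
| Truncated Bessel integrals (Appendix F.1) | Chebyshev recursion and a positive kernel |
| Thresholding and its tail bounds (F, M) | The factor $w$ and Cauchy–Schwarz |
| Tracking Lipschitz constants by induction (G, H) | One gradient bound |
| Recursion for conditional variances (I) | A uniform bound on $D_j$ |
| Transfer from Poisson to fixed sample sizes (E, N) | Not needed |

We retain their idea of bounding each symbol's bias in proportion to its probability. They also use McDiarmid's inequality, in their Appendix K.

**Polynomial approximation** Estimating a polynomial approximant without bias is a standard method (Jiao et al., 2015; Wu and Yang, 2016). For $d=1$, Hao and Orlitsky (2020) already obtain amplification of order $\log n$. They approximate the derivative of a Bernstein polynomial, which serves the same purpose as our division by $x_1$. Also for $d=1$, Hao and Orlitsky (2019) attain the optimal sample complexity $k/(\varepsilon^2\log k)$. Both papers first locate each probability with an auxiliary sample, and must bound the effect of locating it wrongly. Our approximation holds on the whole cube, so this step does not arise.

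**Other borrowed ideas** Tian et al. (2017) show that $t$ flips per coin resolve a population of coin biases to accuracy $\mathcal O(1/t)$, also in several dimensions, at the price of coefficients exponential in $t$. We use the same trade-off, with each block acting as one flip. Reducing samples to presence–absence records is common in species estimation (Colwell et al., 2012).

Our kernel is the Fejér–Korovkin kernel, familiar from proofs of Jackson's theorem (Korovkin, 1960). Its discrete form also appears in phase estimation (Bužek et al., 1999). The gradient bound in Appendix C is the Cramér–Rao argument.

## Appendix A. Outline

Appendix B analyzes the weights, and Appendix C shows that $H_j$ is Lipschitz. Appendix D derives Theorem 1 from these two lemmas. Appendix E proves Corollary 2.

We first record some arithmetic. The hypothesis $90a\tau d\le\log n$ gives $n\ge e^{90}$, and hence $3\log n\le n^{1/15}$. By the definitions of $q$ and $b$,

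$$q\ge21.5\,a\tau,\qquad4^{qd}\le n^{0.35},\qquad b\ge\frac{3n}{\log n},\qquad\frac{m+b}b\le aqd\Big(1+\frac1b\Big)+1\le1.1\,aqd,\tag{2}$$

where the last step uses $q,b\ge22$.

## Appendix B. The Weights

**Lemma 1** *Let $\theta\in[0,\pi]$ be the angle of $p_i(j)$. Then $\mu(\phi):=\mathbb E\,W_{i,j}(\phi)$ is a probability distribution on $\Phi$, and*

$$\sum_{\phi\in\Phi}\mu(\phi)\,(|\phi|-\theta)^2\le\frac{49}{q^2}.$$

*Moreover, $\sum_{\phi\in\Phi}|W_{i,j}(\phi)|\le4^q$ for every sample.*

**Proof** By (1), $\mathbb E I_r=2\cos^2(\theta/2)-1=\cos\theta$. The sign $I_r$ is independent of $C_{r-1}$, so $\mathbb EC_r=2\cos\theta\,\mathbb EC_{r-1}-\mathbb EC_{r-2}$. Induction on $r$ gives

$$\mathbb EC_r=\cos r\theta\qquad\text{and}\qquad|C_r|\le3^r.$$

Since $\sum_{r=1}^qc_r^2=1$, Cauchy–Schwarz yields $|W_{i,j}(\phi)|\le3^{q-1}$. The last claim follows from $q3^{q-1}\le(3+1)^q$.

Next, the product formula for cosines shows that $\mu(\phi)=\frac12\big(K(\theta-\phi)+K(\theta+\phi)\big)$, where

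$$K(t):=\frac1q\sum_{r,s\in[q]}c_rc_s\cos\big((r-s)t\big)=\frac1q\Big|\sum_{r=1}^qc_re^{\iota rt}\Big|^2\ge0.$$

Fix either sign, and let $t=\theta\pm\phi$ as $\phi$ ranges over $\Phi$. Orthogonality of the $q$-th roots of unity gives Parseval's identity,

$$\frac1q\sum_{\phi}\Big|\sum_{r=1}^q\alpha_re^{\iota rt}\Big|^2=\sum_{r=1}^q|\alpha_r|^2.$$

Taking $\alpha_r=c_r$ gives $\sum_\phi K(t)=1$, so $\mu$ is a probability distribution. Because $c_0=c_q=0$, multiplying $\sum_rc_re^{\iota rt}$ by $1-e^{\iota t}$ produces the coefficients $\alpha_r=c_r-c_{r-1}$. Each has magnitude at most $\sqrt{2/q}\cdot\pi/q$. Hence

$$\sum_\phi K(t)\,|1-e^{\iota t}|^2=\sum_{r=1}^q(c_r-c_{r-1})^2\le\frac{2\pi^2}{q^2}.$$

Finally, $\cos t\le\cos(|\phi|-\theta)$ and $|\phi|-\theta\in[-\pi,\pi]$, so $|1-e^{\iota t}|^2=2-2\cos t\ge\frac4{\pi^2}(|\phi|-\theta)^2$. Averaging over the two signs bounds the second moment by $\pi^4/(2q^2)\le49/q^2$. ■

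## Appendix C. Smoothness in the Angles

**Lemma 2** *For every $j$ and all $\theta,\theta'\in[0,\pi]^d$,*

$$|H_j(\theta)|\le2\qquad\text{and}\qquad|H_j(\theta)-H_j(\theta')|\le2\sqrt{\frac{m+b}b}\,\|\theta-\theta'\|.$$

**Proof** We first express $h_j$ as the mean of a bounded statistic. Let $g(y):=f_j(y)/y_1$ for $y_1>0$, and $g(y):=0$ otherwise. The two assumptions give $f_j(y)=y_1g(y)$ and $|g|\le1$.

Let $\xi$ be a $d\times(m+b)$ array of independent Bernoulli variables, with mean $x_i$ in row $i$. Realize $\hat x^{(t)}$ as the average of the first $t$ columns. Let $\check x^{(t)}$ be the same average after $\xi_{1,1}$ is overwritten by 1. By exchangeability of these columns,

$$\mathbb Ef_j(\hat x^{(t)})=\mathbb E\big[\hat x^{(t)}_1g(\hat x^{(t)})\big]=\mathbb E\big[\xi_{1,1}\,g(\hat x^{(t)})\big]=x_1\,\mathbb Eg(\check x^{(t)}).$$

Let $A$ be the event that the last $b$ columns vanish. It has probability $w(x)$ and is independent of the first $m$ columns. Therefore

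$$h_j(x)=w(x)\,\mathbb E\big[g(\check x^{(m)})-g(\check x^{(n)})\big]=\mathbb E\,\Gamma,\qquad\Gamma:=\mathbb 1_A\cdot\big(g(\check x^{(m)})-g(\check x^{(n)})\big).\tag{3}$$

Here $\Gamma$ is a function of $\xi$ alone, and $|\Gamma|\le2\cdot\mathbb 1_A$. Thus $|h_j|\le2$ and $\mathbb E\,\Gamma^2\le4w(x)$.

Now let $x\in(0,1)^d$ and $\sigma_i:=\sum_{s=1}^{m+b}(\xi_{i,s}-x_i)$. Differentiating the probability mass function of $\xi$ gives

$$x_i(1-x_i)\,\partial_ih_j(x)=\mathbb E[\Gamma\sigma_i].$$

The variables $\sigma_i$ are orthogonal, with $\mathbb E\sigma_i^2=(m+b)x_i(1-x_i)$. Projecting $\Gamma$ onto their span yields

$$\sum_{i=1}^dx_i(1-x_i)\big(\partial_ih_j(x)\big)^2=(m+b)\sum_{i=1}^d\frac{(\mathbb E[\Gamma\sigma_i])^2}{\mathbb E\sigma_i^2}\le(m+b)\,\mathbb E\,\Gamma^2\le4(m+b)\,w(x).$$

On the other hand, logarithmic differentiation of (1) gives $dx_i/d\theta_i=(1-x_i)\tan(\theta_i/2)/b$. Since $1-(1-x_i)^b\le bx_i$ and $(1-x_i)^b\ge w(x)$,

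$$\Big(\frac{dx_i}{d\theta_i}\Big)^2=\frac{(1-x_i)^2}{b^2}\cdot\frac{1-(1-x_i)^b}{(1-x_i)^b}\le\frac{x_i(1-x_i)}{b\,w(x)}.$$

In the chain rule the factors $w(x)$ cancel, leaving $\|\nabla H_j\|^2\le4(m+b)/b$ on $(0,\pi)^d$. Continuity extends the Lipschitz bound to the closed cube. ■

## Appendix D. Proof of Theorem 1

### D.1. Bias Analysis

Fix $j$, write $x:=p(j)$, and let $\theta$ be its vector of angles. We have

$$\frac{\Pr(j\in S)}b=\frac{1-(1-x_1)^b}b=\eta\,x_1,\qquad\text{where }\ \eta:=\frac1b\sum_{s=0}^{b-1}(1-x_1)^s\in\big[(1-x_1)^b,1\big].$$

The indicator $\mathbb 1_{j\in S}$ and the functions $W_{1,j},\ldots,W_{d,j}$ use disjoint observations, so they are independent. By Lemma 1,

$$\mathbb ED_j=\eta\,x_1\,\mathbb EH_j(Z)$$

for a random vector $Z\in[0,\pi]^d$ with $\mathbb E\|Z-\theta\|^2\le49d/q^2$. Put $\rho_j:=\eta\,w(x)\in[0,1]$, so that $\eta\,x_1H_j(\theta)=\rho_j\beta_j(x)$. Lemma 2 and (2) then give

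$$\big|\mathbb ED_j-\rho_j\beta_j(p(j))\big|\le p_1(j)\cdot2\sqrt{1.1\,aqd}\cdot\frac{7\sqrt d}q\le15\,d\sqrt{\frac aq}\;p_1(j).\tag{4}$$

It remains to remove the factors $\rho_j$. Bernoulli's inequality gives $1-\rho_j\le b\,(x_1+\sum_ix_i)$, so

$$\sum_j(1-\rho_j)^2\le\sum_j(1-\rho_j)\le b(d+1)\le\frac{2n}q.\tag{5}$$

By Lipschitzness and the binomial variance formula,

$$\big|\mathbb Ef_j(\hat x^{(t)})-f_j(x)\big|\le\sum_i\mathbb E\big|\hat x^{(t)}_i-x_i\big|\le\sum_i\sqrt{\frac{x_i}t}.\tag{6}$$

Combining these bounds,

$$\begin{aligned}
\Big|\mathbb E\hat f(X^n)-\mathbb E\hat f^E(Y^m)\Big|&=\Big|\sum_j\big(\mathbb ED_j-\beta_j(p(j))\big)\Big|\\
&\overset{(a)}\le15\,d\sqrt{\frac aq}+\sum_j(1-\rho_j)\,|\beta_j(p(j))|\\
&\overset{(b)}\le15\,d\sqrt{\frac aq}+\frac2{\sqrt n}\sum_i\sum_j(1-\rho_j)\sqrt{p_i(j)}\\
&\overset{(c)}\le15\,d\sqrt{\frac aq}+2d\sqrt{\frac2q}\\
&\overset{(d)}\le\frac{3.9\,d}{\sqrt\tau},
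\end{aligned}$$

where $(a)$ sums (4) over $j$; $(b)$ applies (6) with $t=n$ and $t=m\ge n$; $(c)$ uses Cauchy–Schwarz and (5); and $(d)$ uses $a\ge1$, $q\ge21.5\,a\tau$, and $18/\sqrt{21.5}<3.9$.

### D.2. Deviation Analysis

We use the following inequality of McDiarmid (1989). If a function $F$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then for all $t>0$,

$$\Pr(|F-\mathbb EF|\ge t)\le2\exp\big(-2t^2/(Nc^2)\big).$$

Lemmas 1 and 2 give $|D_j|\le2\cdot4^{qd}/b$. Replacing one observation $j$ by $j'$ moves $\hat f^E$ by at most $2/n$, and affects no correction other than $D_j$ and $D_{j'}$. By (2), it therefore moves $\hat f$ by at most

$$\frac2n+\frac{8\cdot4^{qd}}b\le\frac{9\cdot4^{qd}}b\le\frac{3\log n}{n^{0.65}}\le n^{-7/12}.$$

There are $dn$ observations, and $200\tau\le3\log n\le n^{1/15}$. Hence

$$\Pr\left(|\hat f-\mathbb E\hat f|\ge\frac d{20\sqrt\tau}\right)\le2\exp\left(-\frac{d\,n^{1/6}}{200\,\tau}\right)\le2\exp\big(-n^{1/10}\big).$$

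Outside this event, the total error is below $3.95\,d/\sqrt\tau$. It stays below $4d/\sqrt\tau$ after an additional error of $1/n$. This proves the statistical claims of Theorem 1.

### D.3. Running Time

Sorting the observations provides all counts and block memberships. By regularity, at most $n$ symbols contribute to $\hat f^E$. At most $b$ symbols receive a correction, and each needs $\mathcal O(dq^3)$ operations for its weights, together with $q^d$ values of $H_j$.

By (3), a value of $H_j$ is $w(x)$ times a difference of two expectations. Each is the mean of a function bounded by 1 of independent binomials $M_1,\ldots,M_d$, where $M_i$ has success probability $x_i$ and at most $m$ trials. Discard all terms in which some $M_i$ exceeds $U:=\log^3n$. At most $2(U+1)^d$ terms remain, so the total time is $n(\log n)^{\mathcal O(d)}$.

To bound the resulting error, note that $\mathbb E(1+b/m)^{M_i}\le e^{bx_i}$ and $w(x)\le e^{-bx_i}$. Markov's inequality gives

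$$w(x)\Pr(M_i>U)\le\Big(1+\frac bm\Big)^{-U}\le\exp\Big(-\frac{Ub}{m+b}\Big)\le n^{-3},$$

because $(m+b)/b\le1.1\,aqd\le(\log^2n)/3$. Each value of $H_j$ thus changes by at most $2dn^{-3}$. By Lemma 1 and $|S|\le b$, the estimate changes by at most $2dn^{-3}4^{qd}\le1/n$. This completes the proof of Theorem 1. ■

## Appendix E. Proof of Corollary 2

Take $\tau:=(5d/\varepsilon)^2$ and $m:=\max\{n,\lceil k\tau\rceil\}$. The hypothesis of Theorem 1 becomes

$$90\,\tau d\le\log n\qquad\text{and}\qquad90\,\lceil k\tau\rceil\,\tau d\le n\log n.$$

For large $k$ we have $\log n\ge\frac12\log k$. The first inequality then holds once $k$ is large enough, and the second holds if $C$ is a large enough absolute constant. By (6) and Cauchy–Schwarz,

$$\big|\mathbb E\hat f^E(Y^m)-f(p)\big|\le\sum_i\sum_j\sqrt{\frac{p_i(j)}m}\le d\sqrt{\frac km}\le\frac\varepsilon5.$$

Since $4d/\sqrt\tau=4\varepsilon/5$, Theorem 1 gives the claim. ■
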